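# The exact tail condition for projected residual processes with indicator weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cumulative residual tests for linear mixed models add up projected residuals along an ordering and compare the result with paths from projected random draws. The existing limit theorem admits any standardised law of the draws for smooth weights, but asks for a sub-Gaussian law for indicator weights. We find the exact limit to which this assumption can be relaxed. For independent copies of a variable $\xi$ with mean zero and variance one, the path has a uniform Gaussian approximation in all designs with diffuse coefficients if and only if
$$\mathcal T(\xi)=\sum_{k\ge0}\ \sup_{2^k\le\log z<2^{k+1}}(z\log z)^2\Pr(|\xi|>z)<\infty .$$
The supremum of the expected Kolmogorov–Smirnov statistic over designs and orderings is $\{1+\mathcal T(\xi)\}^{1/2}$, up to absolute constants. For each law with an infinite sum we construct designs with one covariate, subject intercepts and slopes, and item intercepts in which the statistic diverges. If the errors have that law, the test with Gaussian draws rejects the correct model with probability tending to one. For nested factors with a fixed number of coefficients, a finite variance suffices. The same sum determines when the Itô–Nisio series converges uniformly in every orthonormal basis.

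## 1 Introduction

When subjects respond to shared items, one large error changes the residuals of many other subjects. These changes can have the same sign over a long stretch of a cumulative residual plot and add up to a narrow peak. The peak contributes little to the variance at any one threshold, yet it can determine the largest excursion of the path. Whether this happens depends on both the design and the tail of the error law.

For regression with a fixed number of coefficients, cumulative residuals have Gaussian limits under second-moment conditions (MacNeill 1978; Stute 1997). Peterlin et al. (2023) treat mixed models with one grouping factor. Peterlin (2026a) allows nested and crossed factors by projecting off all fixed and random design columns, and Peterlin (2026b) gives an exact version under Gaussian errors.

In Theorem 6 of Peterlin (2026a), the simulated paths may use non-Gaussian draws when no single draw has a large coefficient. Smooth weights need only a finite variance, whereas indicator weights are covered for sub-Gaussian laws. A routine use of Kolmogorov's tightness criterion would lower this to a moment of any order above two. One might therefore expect a finite variance to be enough. We show that it is not, and identify the laws that are.

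Section 2 defines the processes and the *tail sum* $\mathcal T$. All results concern independent and identically distributed (iid) variables with mean zero and variance one.

(i) *Sufficiency* (Section 3). A finite tail sum gives a maximal inequality in every design, and a Gaussian approximation whenever the coefficients are diffuse (Theorem 2).

(ii) *Necessity* (Section 4). The maximal inequality is sharp for each law, up to an absolute constant. Every law with an infinite tail sum fails in a sequence of designs with two crossed factors, although the coefficients are diffuse and the covariance kernel converges (Theorem 3).

(iii) *Grouping structure* (Section 5). With a fixed number of coefficients, nested designs admit every law (Proposition 5). Some laws already fail with two crossed random intercepts (Proposition 6).

(iv) *Series expansions* (Section 6). A finite tail sum is necessary and sufficient for the series of Itô and Nisio (1968), with non-Gaussian coefficients, to converge uniformly in every basis (Corollary 7).

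The logarithm comes from the inequality of Rademacher (1922) and Menshov (1923) for orthogonal sums. Doubly exponential blocks occur in that theory in the work of Tandori (1962); see Bednorz (2013) for the complete description of convergent orthogonal series. Those results characterise coefficient sequences, whereas ours characterises the law of independent summands.

Our upper bound uses the truncated chaining of Ossiander (1987), with weak second moments as in Andersen et al. (1988). The construction uses a variant of the Haar shift of Petermichl (2000). It encodes linear equations by group sums, an idea familiar from De Loera and Onn (2006). The Appendix contains the proofs.

## 2 Model, processes and tail sum

### 2.1 The model and the projected processes

We follow the notation of Peterlin (2026a). The design is given, and
$$y=X\beta+\sum_{l=1}^LZ_lb_l+\epsilon ,$$
where $X$ is $n\times p$ and factor $l$ has $k_l$ random coefficients per group. Let $R$ be the orthogonal projection off all columns of $X,Z_1,\dots,Z_L$, with rank $r>0$, and put $\tilde\sigma=\|Ry\|/\sqrt r$.

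Ordering values $y_1^a,\dots,y_n^a$ give the indicator weights $w_i(t)=1\{y_i^a\le t\}$. For $\zeta\in\mathbb R^n$, the path and its Kolmogorov–Smirnov (KS) statistic are
$$W^\zeta(t)=n^{-1/2}w(t)^{\mathsf T}R\zeta,\qquad T_{\rm KS}(\zeta)=\sup_t|W^\zeta(t)| .$$
The *primary path* has $\zeta=y/\tilde\sigma$, or equivalently $\zeta=\epsilon/\tilde\sigma$. A *secondary path* from fresh draws has iid coordinates, independent of the data. With primary statistic $T_0$ and $B$ independent secondary draws, the $p$-value is
$$\hat p=\Bigl\{1+\sum_{b=1}^B1\{T_b\ge T_0\}\Bigr\}\Big/(B+1).$$

A law is *standardised* if it has mean zero and variance one. We write $\xi$ for a standardised variable and for a vector of iid copies, and $\eta$ for a standard Gaussian vector. Orderings are treated as fixed. For secondary paths this covers every fitted ordering, by conditioning on the data.

The largest coefficient of observation $j$, and the largest overall, are
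$$a_j=n^{-1/2}\sup_t|(Rw(t))_j|\le1,\qquad\delta=\max_ja_j .$$
The coefficients are *diffuse* if $\delta\to0$. We call a sequence of ordered designs *regular* if

- $r\to\infty$ and $\delta\to0$;
- the empirical distribution of the ordering values converges weakly to a continuous distribution;
- the kernel $n^{-1}w(s)^{\mathsf T}Rw(t)$ converges pointwise to a limit that is not identically zero.

These are the design conditions of Theorem 6 in Peterlin (2026a), with degenerate limits excluded. Below, $c$ and $C$ denote positive absolute constants in inequalities, and $\log$ is the natural logarithm.

### 2.2 The tail sum

With $G(z)=\Pr(|\xi|>z)$, define
$$\tau_k=\sup\{(z\log z)^2G(z):2^k\le\log z<2^{k+1}\},\qquad\mathcal T(\xi)=\sum_{k\ge0}\tau_k .$$
Chebyshev's inequality gives $\tau_k\le4^{k+1}$.

**Proposition 1** (Comparison with moments).

(a) If $\mathrm E[\xi^2\log_+^2|\xi|]<\infty$, then $\mathcal T(\xi)<\infty$. If $\mathcal T(\xi)<\infty$, then $\mathrm E[\xi^2\log_+|\xi|]<\infty$.

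(b) If $G(z)\asymp z^{-2}(\log z)^{-a}(\log\log z)^{-b}$ as $z\to\infty$, then $\mathcal T(\xi)<\infty$ exactly when $a>2$, or $a=2$ and $b>1$.

(c) For every $\psi\ge0$ with $\psi(z)=o(\log^2z)$, some symmetric standardised law has $\mathrm E[\xi^2\psi(|\xi|)]<\infty$ and $\mathcal T(\xi)=\infty$.

The tails in (b) have a finite variance as soon as $a>1$.

## 3 Laws that are valid in every design

**Theorem 2** (Sufficiency). Let $\xi$ be standardised with $\mathcal T(\xi)<\infty$.

(i) For every design and ordering, $\mathrm E\,T_{\rm KS}(\xi)\le C\{1+\mathcal T(\xi)\}^{1/2}$.

(ii) Fix $J$ and consider the paths along $J$ orderings of one design. The bounded-Lipschitz distance in $\ell^\infty(\mathbb R)^J$ between the joint law of the paths $W^\xi$ and that of the paths $W^\eta$ tends to zero as the largest of the $J$ values of $\delta$ tends to zero. The convergence is uniform over designs and orderings.

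**Fresh draws.** Applied given the data, part (ii) replaces the sub-Gaussian assumption in Theorem 6 of Peterlin (2026a) by $\mathcal T(\xi)<\infty$. A smoothed path is an average of translates of the indicator path. The approximation therefore also holds at every smoothing scale, including scales that diverge with $n$.

**Unit multipliers.** Given a partition into units $U$ and residual vectors $g_U$, the multiplier path is $n^{-1/2}\sum_U\xi_U\,g_U^{\mathsf T}(Rw(t))_U$. The proof of (i) bounds its expected supremum by $C\{1+\mathcal T(\xi)\}^{1/2}\max_U\|g_U\|$. Theorem 10 of Peterlin (2026a) obtains KS consistency when $\max_U\|g_U\|^2\log^2(2n)=o_p(n)$. For multipliers with a finite tail sum, the factor $\log^2(2n)$ can be deleted.

## 4 A crossed design for every other law

In a *subject–item design*, subject $s$ enters at time $t_s$ and is observed at $x=t_s,t_s+1,t_s+2$, each time on an item. The model is
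$$y=\beta_0+\beta_1x+b_{s,0}+b_{s,1}x+b_{\rm item}+\epsilon ,$$
and the observations are ordered by $x$. Only the entry times and the allocation of items are at our disposal.

**Theorem 3** (Necessity). Let $\xi$ be standardised.

(i) The supremum of $\mathrm E\,T_{\rm KS}(\xi)$ over subject–item designs is at least $c\{1+\mathcal T(\xi)\}^{1/2}$.

(ii) If $\mathcal T(\xi)=\infty$, there is a regular sequence of subject–item designs along which $T_{\rm KS}(\xi)\to\infty$ in probability. On $[0,1]^2$ its limiting kernel is $\min(s,t)/72$.

In (ii), the finite-dimensional limits on $[0,1]$ are those of a Brownian motion, and $\mathrm E\,T_{\rm KS}(\eta)$ stays bounded. Thus no law can be added to Theorem 2. By Proposition 1(c), the weight $\log^2$ in the sufficient moment condition cannot be replaced by one of smaller order.

The construction explains the form of $\mathcal T$. A design can give about $4^\ell$ observations a coefficient of order $\ell2^{-\ell}$. A draw of size $z\approx2^\ell/\ell$ at any of them produces a peak of order one, and the expected number of such draws is of order $(z\log z)^2G(z)$. These coefficients use only the resolution levels between $\ell/2$ and $\ell$. One design can therefore combine a geometric sequence of values of $\ell$, and the expected numbers add up.

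**From paths to the test.** Suppose the fixed part is $\beta_0+\beta_1x$. The projected residuals sum to zero, so the KS statistics along $x$ and $-x$ agree. Ordering by the fitted fixed prediction then gives the statistic along $x$ whenever $\hat\beta_1\ne0$.

**Corollary 4** (Level of the KS test). Take an intercept and one covariate, iid errors of variance $\sigma^2>0$ and mean zero, and any fit with $\Pr(\hat\beta_1\ne0)\to1$. Use indicator weights along the fixed prediction, with $B$ fixed and $1/(B+1)\le\alpha<1$.

(i) If the standardised errors and the draws have finite tail sums, then $\Pr(\hat p\le\alpha)\to\lfloor\alpha(B+1)\rfloor/(B+1)$ along every sequence that is regular for the ordering by $x$.

(ii) Let $\mathcal T(\xi)=\infty$ and take the sequence of Theorem 3(ii). With errors distributed as $\sigma\xi$ and Gaussian draws, $\Pr(\hat p\le\alpha)\to1$. With Gaussian errors and draws distributed as $\xi$, $\Pr(\hat p=1)\to1$.

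## 5 Nested factors and crossed intercepts

Let $|R|$ be the matrix with entries $|R_{ij}|$, and let $\rho$ be its operator norm.

**Proposition 5** (Nested designs). For every standardised law, $\mathrm E\,T_{\rm KS}(\xi)\le C\rho$, and the conclusion of Theorem 2(ii) holds uniformly over designs with $\rho$ below any fixed bound. If every group of factor $l$ lies within a group of factor $l+1$, for all $l<L$, then
$$\rho\le1+\sqrt p+\sum_l\sqrt{k_l}.$$

No balance is needed. With a fixed number of coefficients, failure therefore requires crossing. For some laws it does not require a random slope.

**Proposition 6** (Two crossed intercepts). Let $\xi$ be standardised with $\limsup_{z\to\infty}z^2\log z\,G(z)=\infty$. There is a regular sequence of designs with one covariate, subject and item intercepts only, and $r/n\to1/6$, along which $T_{\rm KS}(\xi)\to\infty$ in probability.

An example is obtained by standardising the symmetric law with masses proportional to $i^{-2}e^{-2i^3}$ at $\pm e^{i^3}$, $i\ge1$.

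**Table 1** Standardised laws for which diffuse coefficients imply the Gaussian approximation.

| Designs | Condition on the law |
|---|---|
| Nested, with $p,L,k_l$ fixed | None |
| Two crossed intercepts | $\mathcal T(\xi)<\infty$ is sufficient; $z^2\log z\,G(z)=O(1)$ is necessary |
| Subject–item designs, or all designs | $\mathcal T(\xi)<\infty$ is necessary and sufficient |

## 6 Series expansions

Let $(\varphi_j)$ be an orthonormal basis of $L^2[0,1]$. Itô and Nisio (1968) showed that, for iid standard Gaussian coefficients,
$$\sum_{j\ge1}\xi_j\int_0^t\varphi_j(s)\,ds \tag{1}$$
converges uniformly on $[0,1]$ almost surely. In a particular basis much heavier tails can be allowed; Talagrand (1995) gives the exact condition for the trigonometric system. The tail sum gives the condition for all bases.

**Corollary 7** (Itô–Nisio series). Let the $\xi_j$ be iid and standardised. If $\mathcal T(\xi)<\infty$, then for every orthonormal basis the series (1) converges uniformly almost surely. If $\mathcal T(\xi)=\infty$, there is a basis for which, almost surely, its terms do not tend to zero in the supremum norm.

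## 7 Discussion

Every law in routine use for fresh draws has a finite tail sum, as does every error law with a moment above the second. For these laws, diffuse coefficients are enough for the Gaussian approximation along any fixed ordering. At the second moment the grouping structure matters, and convergence of the covariance kernel does not protect the test.

The divergence concerns the largest excursion. The root Cramér–von Mises statistic of $W^\xi$ has mean square at most one for every standardised law.

The designs of Theorem 3 depend on the law, are built for the purpose and have $r/n\to0$. Those of Proposition 6 keep a fixed fraction of the degrees of freedom but cover fewer laws. We have not determined the exact condition for two crossed intercepts. For the primary path we treat only orderings that do not depend on the errors, apart from reversal.

## Appendix: Proofs

Fix $z_k$ with $2^k\le\log z_k<2^{k+1}$ and
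$$(z_k\log z_k)^2G(z_k)\ge\tau_k/2. \tag{2}$$
For functions, $\|\cdot\|$ is the supremum norm. Terms with $a_j=0$ are omitted from sums.

### A.1 Proof of Proposition 1

Put $\Phi(z)=(z\log_+z)^2$. Since $\Phi(z_{k+2})\ge4\Phi(z_k)$,
$$\mathcal T(\xi)\le2\,\mathrm E\sum_k\Phi(z_k)1\{z_k<|\xi|\}\le\tfrac{16}3\,\mathrm E\,\Phi(|\xi|).$$
The integral of $1/(z\log z)$ over each block is $\log2$, so $\int_e^\infty z\log z\,G(z)\,dz\le\mathcal T(\xi)\log2$. This proves (a). In (b), $\tau_k\asymp2^{(2-a)k}k^{-b}$.

For (c), choose $1<s_i\uparrow\infty$ with $\{1+\psi(s_i)\}/\log^2s_i\le4^{-i}$ for $i\ge1$. Give $\pm s_i$ total mass $1/\Phi(s_i)$, split equally. Place the remaining mass at two symmetric points so that the variance is one. The stated moment is finite. Since $\Phi(s_i)G(s_i-)\ge1$, the $\tau_k$ do not tend to zero. ∎

### A.2 Two maximal inequalities

Call a finite family of functions on $[0,1]$ *admissible* if
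$$f_j(0)=0,\qquad\sum_j\{f_j(t)-f_j(s)\}^2\le|t-s| .$$

**Lemma 8.** There is an absolute constant $C_0\ge1$ such that every admissible family with $a_j=\|f_j\|\le\delta$ satisfies, for all $H\ge1$,
$$\sum_jG(H/a_j)\le\frac{\theta(\delta)}{H^2},\qquad\theta(\delta)=C_0\Bigl(1\{\delta>1/e\}+\sum_{k:\,2^{k+1}>\log(1/\delta)}\tau_k\Bigr).$$

*Proof.* We first repeat the Rademacher–Menshov argument. Take any $N\ge1$ of the functions and put $q=\lceil\log_2N\rceil$. Write $\Delta_If$ for the increment of $f$ over a dyadic interval $I$. Then
$$a_j\le2^{-q/2}+\sum_{\ell=1}^q\max_{|I|=2^{-\ell}}|\Delta_If_j| .$$
At each level, $\sum_j\sum_I(\Delta_If_j)^2\le1$. By Minkowski's inequality, the chosen functions satisfy
$$\sum_ja_j^2\le(q+1)^2\le(2+\log_2N)^2 .$$

Apply this to the $N$ functions with $a_j\ge1/z$, where $z\ge1$. We obtain $N\le z^2(2+\log_2N)^2\le Cz^2\sqrt N$, so $N\le C^2z^4$. Hence
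$$\sum_{j:\,a_j\ge1/z}a_j^2\le C(1+\log z)^2. \tag{3}$$

If $2^k\le\log(H/a_j)<2^{k+1}$, then
$$G(H/a_j)\le\frac{\tau_ka_j^2}{4^kH^2},\qquad a_j>\exp(-2^{k+1}).$$
By (3), these indices contribute at most $C\tau_k/H^2$. They exist only if $2^{k+1}>\log(1/\delta)$. The remaining indices have $a_j>1/e$ and contribute at most $C/H^2$, by Chebyshev's inequality and (3). ∎

For $t<1$, let $I_\ell(t)$ be the half-open dyadic interval of length $2^{-\ell}$ that contains $t$, and let $\pi_\ell t$ be its left end. Set $\pi_\ell1=1$. For such an interval $I$ with left end $s$, put $a_j(I)=\sup_{t\in I}|f_j(t)-f_j(s)|$.

**Lemma 9.** Let $(f_j)$ be admissible and $S=\sum_j\xi_jf_j$. Suppose that $\kappa\ge1$ and numbers $\theta_\ell\le\kappa^2$ satisfy
$$\sum_j\Pr\{|\xi|a_j(I)>H2^{-\ell/2}\}\le\theta_\ell/H^2\qquad(H\ge1,\ |I|=2^{-\ell},\ \ell\ge0). \tag{4}$$
Then, for every integer $q\ge0$,
$$\mathrm E\sup_t|S(t)-S(\pi_qt)|\le C\kappa(q+1)2^{-q/2}+4\cdot2^{q/2}\theta_q/\kappa. \tag{5}$$

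*Proof.* By symmetrisation, at the cost of a factor of two, we may multiply the $\xi_j$ by independent random signs and so assume that they are symmetric.

Put $b_\ell=\kappa2^{-\ell/2}$. Let $\nu_j=\nu_j(t)$ be the first $\ell\ge q$ with $|\xi_j|a_j(I_\ell(t))>b_\ell$, or infinity if there is none. Telescoping and continuity give
$$S(t)-S(\pi_qt)=\sum_{\ell\ge q}\{P_\ell(t)+Q_\ell(t)\},$$
where
$$P_\ell(t)=\sum_j\xi_j\{f_j(\pi_{\ell+1}t)-f_j(\pi_\ell t)\}1\{\nu_j>\ell\},$$
$$Q_\ell(t)=\sum_j\xi_j\{f_j(t)-f_j(\pi_\ell t)\}1\{\nu_j=\ell\}.$$

The sum $P_\ell(t)$ depends on $t$ only through $I_{\ell+1}(t)$. Its terms are independent, symmetric and bounded by $b_\ell$, with total variance at most $b_\ell^2$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathrm E\exp\{\pm P_\ell(t)/b_\ell\}\le e$. Jensen's inequality yields
$$\mathrm E\|P_\ell\|\le b_\ell\{1+(\ell+2)\log2\}.$$

If $\nu_j=\ell>q$, then
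$$|\xi_j|a_j(I_\ell(t))\le2|\xi_j|a_j(I_{\ell-1}(t))\le3b_\ell .$$
Thus $\|Q_\ell\|\le3b_\ell\max_{|I|=2^{-\ell}}N_I$, where $N_I=\#\{j:|\xi_j|a_j(I)>b_\ell\}$. This count is a sum of independent indicators, with mean at most one by (4). Hence $\mathrm Ee^{N_I}\le e^2$ and
$$\mathrm E\|Q_\ell\|\le3b_\ell(2+\ell\log2).$$

Finally, integrating (4) gives, for each $I$ of length $2^{-q}$,
$$\sum_j\mathrm E\bigl[|\xi|a_j(I)1\{|\xi|a_j(I)>b_q\}\bigr]\le2\cdot2^{-q/2}\theta_q/\kappa .$$
Summing over these $2^q$ intervals bounds $\mathrm E\|Q_q\|$. Adding the bounds over $\ell$ proves (5). ∎

### A.3 Proofs of Theorem 2 and Proposition 5

Let $F_n$ be the empirical distribution function of the ordering values. Define $\bar w$ on $[0,1]$ by $\bar w(F_n(t))=w(t)$ and linear interpolation. Its coordinates are nondecreasing, lie in $[0,1]$ and sum to $ns$ at $s$. Therefore
$$\|\bar w(s)-\bar w(s')\|_2^2\le n|s-s'| ,$$
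and the functions $f_j=n^{-1/2}(R\bar w)_j$ are admissible. Moreover $\|f_j\|=a_j$, $W^\xi=S\circ F_n$ and $T_{\rm KS}(\xi)=\|S\|$.

*Theorem 2.* For a dyadic interval $[s,s+2^{-\ell})$, the functions $2^{\ell/2}\{f_j(s+2^{-\ell}\,\cdot)-f_j(s)\}$ are again admissible. Lemma 8 gives (4) with
$$\theta_\ell=\theta(2^{\ell/2+1}\delta),\qquad\kappa^2=C_0\{1+\mathcal T(\xi)\}.$$
Taking $q=0$ in (5) proves (i). The same argument covers unit multipliers, since the functions $g_U^{\mathsf T}f_U/\max_V\|g_V\|$ are admissible by the Cauchy–Schwarz inequality.

For (ii), take any sequence with $\delta\to0$. For fixed $q$ we have $\theta_q\to0$. By (5), replacing $S$ by $S\circ\pi_q$ costs at most $C\kappa(q+1)2^{-q/2}+o(1)$ in expected norm. The same holds for $\eta$, whose tail sum is finite.

The values $S(i2^{-q})$, over the $J$ orderings, form a vector of fixed dimension. Its covariance is bounded and is the same for $\xi$ and $\eta$. Its coefficients are at most $\delta$. Along any subsequence on which the covariance converges, Lindeberg's theorem gives both vectors the same limit. Their bounded-Lipschitz distance therefore tends to zero. Now let $q\to\infty$. ∎

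*Proposition 5.* For $I=[s,s')$, monotonicity gives
$$a_j(I)\le n^{-1/2}\bigl(|R|\{\bar w(s')-\bar w(s)\}\bigr)_j .$$
Hence $\sum_ja_j(I)^2\le\rho^2|I|$. Also $a_j(I)\le2\delta$, so (4) holds with $\kappa=\rho\ge1$ and
$$\theta_\ell=\rho^2\sup\{z^2G(z):z\ge2^{-\ell/2}/(2\delta)\}.$$
This tends to zero with $\delta$ because the variance is finite. The preceding proof now applies.

In a nested design, orthogonalise the columns in the order $Z_1,\dots,Z_L,X$. The projection added at step $l$ is block diagonal over the groups of factor $l$. Each block has rank at most $k_l$, and thus Frobenius norm at most $\sqrt{k_l}$. Taking absolute values preserves the blocks and their Frobenius norms. The last projection has rank at most $p$. The triangle inequality gives the bound on $\rho$. ∎

### A.4 Many large terms force a large statistic

We use the following theorem of Kleitman (1970); see Bollobás (1986, Chapter 4). If $N$ vectors in a normed space have norms greater than $b$, then at most $\binom N{\lfloor N/2\rfloor}$ of their $2^N$ signed sums lie in any closed ball of radius $b$. The next lemma is a concentration bound of the kind given by Kanter (1976).

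**Lemma 10.** For $H\ge1$, put $\mu=\sum_jG(4H/a_j)$. Then
$$\Pr\{T_{\rm KS}(\xi)\le H\}\le(3\mu/4)^{-1/4}.$$

*Proof.* Let $\xi'$ be an independent copy of $\xi$, and let $N=\#\{j:|\xi_j-\xi_j'|a_j>2H\}$. Since $a_j\le1$ and $\Pr(|\xi_j'|\le2)\ge3/4$, we have $\mathrm EN\ge3\mu/4$.

Condition on all $|\xi_j-\xi_j'|$ and on the signs of the terms not counted by $N$. Kleitman's theorem and the bound $2^{-N}\binom N{\lfloor N/2\rfloor}\le(1+N)^{-1/2}$ give
$$\Pr\{T_{\rm KS}(\xi)\le H\}^2\le\Pr\{T_{\rm KS}(\xi-\xi')\le2H\}\le\mathrm E(1+N)^{-1/2}.$$
As $N$ is a sum of independent indicators,
$$\mathrm E(1+N)^{-1}=\int_0^1\mathrm Es^N\,ds\le\int_0^1e^{-(1-s)\mathrm EN}\,ds\le1/\mathrm EN .$$
Jensen's inequality completes the proof. ∎

### A.5 The subject–item design

A set $\mathcal L$ of positive integers is *separated* if $\ell'\ge2\ell+2$ whenever $\ell<\ell'$ belong to it.

**Lemma 11.** For each finite nonempty separated set $\mathcal L$ there is a subject–item design with disjoint sets of observations, one for each $\ell\in\mathcal L$, such that set $\ell$ has at least $4^\ell/2$ members and
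$$a_j\ge\ell2^{-\ell}/768$$
on it. Any sequence of these designs with $\min\mathcal L\to\infty$ is regular, with limiting kernel $\min(s,t)/72$ on $[0,1]^2$.

*Proof.* **Step 1: a matrix with large partial sums.** Put $N=\max\mathcal L$ and index $u\in\mathbb R^{4^N}$ by words of length $N$ in the digits $0,1,2,3$. Let $\bar u(c_1,\dots,c_i)$ be the average of $u$ over the words with that prefix. For a word $c$ of length $\ell$, define
$$(A_\ell u)_c=2^{N-\ell-1}\sum_{\ell/2<i\le\ell}\bigl\{\bar u(c_1,\dots,c_{i-1},c_i-1)-\bar u(c_1,\dots,c_{i-1},c_i+1)\bigr\}, \tag{6}$$
with digits taken modulo four. Let $A$ stack the matrices $A_\ell$, $\ell\in\mathcal L$.

An orthogonal basis of $\mathbb R^{4^N}$ consists of the constant vector and three vectors of *level* $i$ for each prefix of length $i-1$, $1\le i\le N$. These are supported on the words with that prefix and depend on digit $i$ through
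$$(1,-1,1,-1),\qquad(1,0,-1,0),\qquad(0,1,0,-1).$$
The map $(v_d)\mapsto((v_{d-1}-v_{d+1})/2)$ annihilates the first pattern. It sends the second to the third, and the third to minus the second.

Summand $i$ of (6) annihilates the constant vector and all levels other than $i$. The factor $2^{N-\ell}$ compensates in norm for the shorter words, and different $\ell$ use disjoint levels. Hence $A$ is a partial isometry: $A^{\mathsf T}A$ is a projection and $AA^{\mathsf T}A=A$.

For a word $c$ of length $\ell$, let $\gamma$ indicate the words whose first $\ell$ digits are lexicographically at most $c$. For $d\ne c_i$ we have $\bar\gamma(c_1,\dots,c_{i-1},d)=1\{d<c_i\}$. Therefore
$$(A_\ell\gamma)_c=2^{N-\ell-1}\,\#\{i\in(\ell/2,\ell]:c_i\in\{1,2\}\}. \tag{7}$$
By symmetry of the binomial law, this is at least $2^{N-\ell}\ell/8$ for at least half of the words $c$.

**Step 2: linear equations as a design.** In a subject–item design, a vector lies in the range of $R$ exactly when it is a multiple of $(1,-2,1)$ on each subject and sums to zero on each item.

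Take a finite homogeneous linear system with integer coefficients. For each variable $v$, choose an integer multiplicity $m_v\ge1$ that is at least the sum of the absolute coefficients of $v$ over all equations. Arrange $m_v$ *positive* and $m_v$ *negative* subjects alternately in a ring. Each positive subject shares one item with its successor at their first visits, and another with its predecessor at their third visits. These items have no other observations. They force the multiple of $(1,-2,1)$ to have one value $v$ on the positive subjects and the value $-v$ on the negative subjects.

It remains to allocate the middle visits. Pair each positive subject with its successor. An equation $\sum_v\alpha_vv=0$ receives two new items and uses $|\alpha_v|$ previously unused pairs from ring $v$. In each such pair, the member with the sign of $\alpha_v$ meets the first item, and the other member meets the second. The two item sums are $\mp2\sum_v\alpha_vv$. Each pair left unused shares a new item, which imposes no further condition.

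The range of $R$ is now in linear bijection with the solutions of the system. The vector corresponding to a solution has squared length $12\sum_vm_vv^2$.

**Step 3: the system and its projection.** Choose an integer $D\ge2$ such that $DA$ has integer entries, and a large integer $h$. The variables are the $4^N$ *inputs* $u_c$ and, for each row $o$ of $A$, the *auxiliary* variables $v_{o,0},\dots,v_{o,h}$. The equations are
$$Dv_{o,0}=(DAu)_o,\qquad v_{o,i+1}=2v_{o,i}\quad(0\le i<h).$$
Give $v_{o,0}$ multiplicity $D+2$, give $v_{o,h}$ multiplicity one, and give the intermediate variables multiplicity three. Then
$$\sum_im_{v_{o,i}}v_{o,i}^2=M(Au)_o^2,\qquad M=2\cdot4^h+D-2 .$$
Give every input multiplicity $M$, which is allowed when $h$ is large. The range of $R$ consists of vectors $e(u)$, linear in $u$, with
$$\|e(u)\|_2^2=12M\,u^{\mathsf T}(I+A^{\mathsf T}A)u .$$
In particular $r=4^N$.

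The number $n'$ of auxiliary observations is linear in $h$, and $n=6Mr+n'$. Take $h\ge N$ so large that
$$12\cdot4^hr\le n\le16\cdot4^hr,\qquad n'\le n/r .$$
If a vector $w$ satisfies $w^{\mathsf T}e(u)=M\gamma^{\mathsf T}u$ for all $u$, the normal equations give
$$Rw=e(u^*),\qquad u^*=\tfrac1{12}\bigl(I-\tfrac12A^{\mathsf T}A\bigr)\gamma,\qquad Au^*=\tfrac1{24}A\gamma. \tag{8}$$

**Step 4: entry times.** The positive subjects of input $c$ enter at $t_c=\sum_ic_i4^{-i}\in[0,1)$, and its negative subjects at $t_c+1$. All auxiliary subjects enter at time one.

For $t<1$, the weight $w(t)$ selects only first visits of positive input subjects. Thus (8) applies with $\gamma_c=1\{t_c\le t\}$, and every vector $\gamma$ in (7) arises in this way. At the first visit of the positive subject of $v_{o,h}$, the coordinate of $n^{-1/2}Rw(t)$ is
$$\frac{2^h(A\gamma)_o}{24\sqrt n}.$$
Since $\sqrt n\le4\cdot2^{h+N}$, equation (7) gives $a_j\ge\ell2^{-\ell}/768$ for at least half of the rows of $A_\ell$. Distinct rows give distinct observations.

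**Step 5: regularity.** Let $\ell_0=\min\mathcal L\to\infty$, so that $r\to\infty$. The distribution of $x$ tends to a mixture of uniform laws on the four unit intervals in $[0,4]$.

For any $t$, the auxiliary part of $n^{-1/2}w(t)$ has length at most $2^{-N}$. The input part of $w(t)$ satisfies (8) with
$$\gamma_c(t)=\phi(t-t_c),\qquad\phi=1_{[0,1)}-2\cdot1_{[1,2)}+1_{[2,3)} .$$
Here $\|u^*\|_2\le\sqrt r/6$, and (6) bounds the entries of $A_\ell\gamma(t)$ by $2\ell2^{N-\ell}$. The coordinates of $n^{-1/2}e(u^*)$ are therefore at most $2^{-h}$ in absolute value on input subjects, and at most $\ell_02^{-\ell_0}$ on auxiliary subjects. Hence $\delta\le2\ell_02^{-\ell_0}\to0$.

As a function of $t_c$, the vector $\gamma(t)$ has at most one jump. Its component in the levels above $\ell_0/2$ is thus supported on a single prefix of length $\lfloor\ell_0/2\rfloor$. It follows that $\|A\gamma(t)\|_2^2\le4r\cdot4^{-\lfloor\ell_0/2\rfloor}=o(r)$. By (8) and $6Mr/n\to1$,
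$$\frac{w(s)^{\mathsf T}Rw(t)}n=\frac M{12n}\gamma(s)^{\mathsf T}\gamma(t)+o(1)\longrightarrow\frac1{72}\int_0^1\phi(s-x)\phi(t-x)\,dx .$$
For $s,t\in[0,1]$ the integral is $\min(s,t)$. ∎

### A.6 Proofs of Theorem 3 and Corollary 4

*Theorem 3.* Fix $H\ge1$ and put $U=3072H$. For each $k$ with $2^k\ge2\log U$, let $\ell_k$ be the largest positive integer $\ell$ with $2^\ell/\ell\le z_k/U$.

We have $z_k/U\ge\sqrt{z_k}$ and $\log z_k>16$, so $\ell_k\ge\lfloor\frac12\log_2z_k\rfloor$. Also $2^\ell/\ell\ge2^{\ell/2}$ for $\ell\ge4$. Together with maximality, these facts give
$$\tfrac12\log z_k\le\ell_k\le3\log z_k,\qquad2^{\ell_k}>\ell_kz_k/(2U).$$
If $a_j\ge\ell_k2^{-\ell_k}/768$, then $4H/a_j\le z_k$. By (2), a set of $4^{\ell_k}/2$ such observations contributes at least
$$\tfrac12\,4^{\ell_k}G(z_k)\ge\frac{(z_k\log z_k)^2G(z_k)}{32U^2}\ge\frac{\tau_k}{64U^2} \tag{9}$$
to the quantity $\mu$ of Lemma 10.

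Since $2^{k-1}\le\ell_k\le6\cdot2^k$, the levels for $k$ in one residue class modulo five are separated. Let $\mathcal K$ be a finite nonempty set of indices with $2^k\ge2\log U$, and keep the class with the largest sum of $\tau_k$. Lemmas 10 and 11 give a design with
$$\Pr\{T_{\rm KS}(\xi)\le H\}\le C\Bigl(H^2\Big/\sum_{k\in\mathcal K}\tau_k\Bigr)^{1/4}. \tag{10}$$

If $\mathcal T(\xi)=\infty$, let $H\to\infty$ and choose $\mathcal K$ with sum at least $H^3$. The right side of (10) tends to zero, and $\min\mathcal L\ge\log U\to\infty$. This proves (ii), and also (i) in this case.

Suppose next that $\mathcal T(\xi)$ is finite. The indices with $2^k<2\log U$ contribute at most $22\log^2U$ to it, because $\tau_k\le4^{k+1}$. Take $H=c_1\mathcal T(\xi)^{1/2}$ with a small absolute constant $c_1$. If $\mathcal T(\xi)$ exceeds a suitable absolute constant, then $H\ge1$ and $\mathcal K$ can be chosen with sum at least $\mathcal T(\xi)/2$. The right side of (10) is then at most $1/2$, so $\mathrm E\,T_{\rm KS}(\xi)\ge H/2$.

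For smaller tail sums, take $\mathcal L=\{\ell\}$ with $\ell\to\infty$. By Lindeberg's theorem, $W^\xi(1/2)$ tends in law to $N(0,1/144)$. This bounds the supremum in (i) below by an absolute constant. ∎

*Corollary 4.* First, $\tilde\sigma\to_p\sigma$ when $r\to\infty$. Split each error into a bounded centred part $\epsilon_i'$ and a centred part $\epsilon_i''$ of arbitrarily small variance. Then $\|R\epsilon'\|_2^2/r$ has mean $\operatorname{var}(\epsilon_1')$ and variance $O(1/r)$, while $\mathrm E\|R\epsilon''\|_2^2/r=\operatorname{var}(\epsilon_1'')$.

Along a regular sequence, the Gaussian processes $S$ of Section A.3 are tight in $C[0,1]$ by Kolmogorov's criterion. Their covariances converge, because the kernel converges and $F_n$ has a continuous limit. The limit is a nonzero centred Gaussian element of $C[0,1]$, and the norm of such an element has a continuous law (Tsirel'son 1975).

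Under (i), Theorem 2 shows that the $B+1$ independent statistics along $x$ all converge to this law. The limiting rank of the primary statistic is therefore uniform. Under (ii), the statistics formed from $\xi$ diverge in probability and those formed from Gaussian variables are bounded in probability. ∎

### A.7 Proof of Proposition 6

We use the diamond graph, whose cycle space is described in terms of Haar functions by Dilworth et al. (2020). Start with one directed edge, and $N$ times replace every edge by two parallel directed paths of length two. Label the $4^N$ final edges by binary words $d_1\cdots d_{2N}$. At step $i$, the digit $d_{2i-1}$ selects the path and $d_{2i}$ the edge within it.

Vertices are items and edges are subjects. Subject $d$ meets its initial vertex at $x=t_d=\sum_id_i2^{-i}$ and its terminal vertex at $x=t_d+1$. Thus $n=2\cdot4^N$.

A vector is orthogonal to both sets of intercepts exactly when it has the form $(u_d,-u_d)$ with $u$ a circulation. For each prefix of even length less than $2N$, the Haar vector that equals $\pm1$ according to the next digit, and zero off that prefix, is a circulation. There are $(4^N-1)/3$ of these orthogonal vectors. This is the dimension of the cycle space, since the graph has $2+2(4^N-1)/3$ vertices. Each sums to zero, so orthogonality to $x$ adds no condition. Hence $r/n\to1/6$.

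Let $P$ project onto these Haar vectors. On subject $d$,
$$Rw(t)=\tfrac12(P\gamma(t))_d\,(1,-1),\qquad\gamma_d(t)=1\{t-1<t_d\le t\}.$$
Each level contributes at most one to $|(P\gamma)_d|$, so $\delta\le N2^{-N}$. The ordering distribution tends to the uniform law on $[0,2]$. The kernel tends to $\frac14\langle1_{(s-1,s]},P_\infty1_{(t-1,t]}\rangle$, where $P_\infty$ projects $L^2[0,1]$ onto the same alternate Haar levels. The sequence is thus regular.

Fix $d$, and let $m_i$ be the average of $\gamma(t_d)$ over the words that share its first $i$ digits. Then
$$m_i=2^{i-2N}+\sum_{j>i}d_j2^{i-j},\qquad(P\gamma(t_d))_d=\sum_{i=0}^{2N-1}(-1)^{i+1}m_i .$$
The last expression is affine in the digits, and each digit has a coefficient of absolute value at least $1/4$. For uniform $d$, it is a constant plus a weighted sum $Y$ of random signs, with $\mathrm EY^2\ge N/32$ and $\mathrm EY^4\le3(\mathrm EY^2)^2$. The Paley–Zygmund inequality gives $\Pr(|Y|\ge\sqrt N/8)\ge1/12$. By symmetry of $Y$, at least $4^N/24$ observations therefore have $a_j\ge\sqrt N2^{-N}/24$.

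Given $H\ge1$, put $U=96H$ and take $z\ge U^2$. Let $N$ be the largest integer with $2^N/\sqrt N\le z/U$. As in Section A.6, $N\ge\frac12\log z$ and $4^N>Nz^2/(4U^2)$. Hence
$$\mu\ge z^2\log z\,G(z)/(192U^2).$$
By hypothesis we can let $H$, $z$ and this lower bound tend to infinity together. Lemma 10 completes the proof. ∎

### A.8 Proof of Corollary 7

Put $f_j(t)=\int_0^t\varphi_j$. Every finite subfamily is admissible by Bessel's inequality. Since $\sum_jf_j(t)^2=t$, Dini's theorem gives $\|f_j\|\to0$.

Suppose $\mathcal T(\xi)<\infty$ and apply (5) to $S=\sum_{j=m}^{m'}\xi_jf_j$, with the constants used for Theorem 2. For fixed $q$, both $\theta_q$ and the variances of the values $S(i2^{-q})$ tend to zero as $m\to\infty$, uniformly in $m'$. Letting $q\to\infty$ shows that the partial sums are Cauchy in expected supremum norm. For independent summands in a separable Banach space, convergence in probability implies almost sure convergence (Itô and Nisio 1968).

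Suppose $\mathcal T(\xi)=\infty$. Take $H=1$ in Section A.6 and a residue class modulo five on which $\sum_k\tau_k$ diverges. Its levels form an infinite separated set $\mathcal L$. Identify words with base-four intervals. Without the factor $2^N$, formula (6) defines a partial isometry $A_\ell:L^2[0,1]\to\mathbb R^{4^\ell}$.

For a word $c$ of length $\ell$, let $\chi_c$ equal $2^\ell$ on the left half of its interval, $-2^\ell$ on the right half, and zero elsewhere. This function has level $\ell+1$. With $e_c$ the coordinate vector, put
$$\varphi_{\ell,c}=A_\ell^*e_c+\sum_{c'}(I-A_\ell A_\ell^*)_{cc'}\chi_{c'} .$$
For fixed $\ell$, the Gram matrix is $A_\ell A_\ell^*+(I-A_\ell A_\ell^*)=I$. Different $\ell\in\mathcal L$ use disjoint levels. The functions are therefore orthonormal, and we complete them to a basis.

At the right end of interval $c$, the integrals from zero of all $\chi_{c'}$ vanish. By (7), at least half of the $\varphi_{\ell,c}$ have an integral of supremum norm at least $\ell2^{-\ell}/8$. Equation (9) then gives
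$$\sum_j\Pr(|\xi_j|\,\|f_j\|>4)=\infty .$$
By the second Borel–Cantelli lemma, almost surely infinitely many terms of (1) have norm greater than four. ∎
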